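# Approximating satisfiable subsystems of bounded width by propagation along trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In MAX-SATISFY we are given $m$ linear equations over the rationals, and the goal is to satisfy as many of them as possible. For systems with at most $r$ variables per equation, Nutov and Reichman obtained the approximation ratio $\Omega(m^{-1+1/r})$. For every fixed $r\ge 2$ we give a deterministic polynomial time algorithm with ratio $\Omega(m^{-c_r})$, where $c_r=1-1/(r-1+\xi_r)$ and $0<\xi_r<(r-1)^{-(r-2)}$. The exponent drops from $1/2$ to $1/3$ for $r=2$, and from $2/3$ to $6/11$ for $r=3$. With arbitrary positive weights, the ratio is $\Omega(m^{-c_r}/\log m)$.

*Key words:* Linear equations, Maximum feasible subsystem, Approximation algorithms

## 1 Introduction

Deciding whether a system of linear equations has a solution is easy. Finding a largest solvable part of an inconsistent system is NP-hard, and we study how well this can be done approximately.

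**MAX-SATISFY**
*Instance:* A system $E$ of $m$ linear equations over $\mathbb Q$ in a set $V$ of $n$ variables, with a positive rational weight on each equation.
*Objective:* Find a subsystem $I\subseteq E$ that has a solution and whose weight is as large as possible.

Polynomial hardness of approximation for this problem goes back to [1,2]. Feige and Reichman [9] ruled out the ratio $m^{-1+\varepsilon}$ for every $\varepsilon>0$, unless NP $\subseteq$ BPP. In their instances the number of variables per equation grows with $m$.

**Definition 1.1** *A system has* width *at most $r$ if each of its equations has at most $r$ nonzero coefficients. The problem on such systems is called $r$-MAX-SATISFY.*

Bounded width does not make the problem easy. For $r=2$, the ratio $2^{-\log^{1-\varepsilon}m}$ is impossible unless NP has quasi-polynomial algorithms [8]. For $r=3$, it is NP-hard to satisfy any constant fraction of an almost satisfiable system [11].

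On the algorithmic side, the general ratio $\Omega((\log m)/m)$ of [12] was improved to $\Omega(m^{-1+1/r})$ by Nutov and Reichman [13]. They posed the narrowing of the remaining gap as an open problem, even for $r=2$. To our knowledge, their ratio has remained the best one for every $r\ge2$. For the related Label-Cover problem, an exponent of $1/3$ is known [5], and further results appear in [6]. Those bounds depend on the size of an explicitly given alphabet, whereas our variables range over an infinite field.

We improve the exponent for every width. For $r\ge2$ let

$$N=N(r)=1+\sum_{j=0}^{r-2}(r-1-j)(r-1)^j,\qquad c_r=1-\frac{1}{r-1+1/N}\ .$$

**Theorem 1.1** *For every fixed $r\ge2$, $r$-MAX-SATISFY has a deterministic polynomial time algorithm with approximation ratio $\Omega(m^{-c_r})$ for unit weights, and $\Omega(m^{-c_r}/\log m)$ for arbitrary weights.*

The first few exponents are as follows.

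| $r$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| exponent in [13] | $1/2$ | $2/3$ | $3/4$ | $4/5$ |
| $N(r)$ | 2 | 5 | 19 | 113 |
| $c_r$ | $1/3$ | $6/11\approx0.545$ | $39/58\approx0.672$ | $340/453\approx0.751$ |

Since $N(r)>(r-1)^{r-2}$, the exponent for width $r$ approaches very quickly the one that was previously known for width $r-1$. The price is a running time of $m^{r^{O(r)}}$, compared with $O(rm^{r+1})$ in [13]. The algorithm works over any field, counting field operations at unit cost.

The algorithm guesses a constant number of variables and their values, and propagates these values through trees of equations. As the trees get taller they reach more variables, but the propagated values become less reliable. We show that if no height gives a good partial solution, then the reached sets grow so fast that they outgrow the whole system.

Several ingredients come from earlier work. Propagating values along paths is standard for unique games [10,14]. Guessing the leaves of a constant size tree, and arguing that a set either expands or gives a dense solution, is the method of Bhaskara et al. [3] for Densest $k$-Subgraph; see also [7]. Bounding the number of variables by means of an easy solution is the first step in [13]. Our contribution is an analysis of branching trees of equations, in which all but one of the variables of an equation receive propagated values simultaneously.

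We also record a simple observation, which shows what further progress would entail.

**Theorem 1.2** *Fix $r$, $0<c<1$ and $\beta>1/(1-c)$. Suppose that $r$-MAX-SATISFY with unit weights has an $\Omega(m^{-c})$-approximation algorithm over a field $\mathbb F$. Then, for large $n$, there is a polynomial time test for systems of width at most $r$ with $n$ variables and $m=\lceil n^\beta\rceil$ equations, with the following properties.*

*(i) It accepts whenever half of the equations can be satisfied.*

*(ii) For any left-hand sides, it rejects with probability at least $1-2^{-n}$ if the right-hand sides are independent and uniform in a set $S\subseteq\mathbb F$ of size at least $2m^2$.*

Thus, for $r\ge3$, an exponent below $1-1/(r-1)$ would give such a test with polynomially fewer than $n^{r-1}$ equations. We know of no such test for random sparse equations with random coefficients over large prime fields.

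**Preliminaries:**

Throughout, $r$ is fixed, $p=r-1$, and hidden constants may depend on $r$. Equations may be repeated, and variables that occur in no equation are discarded. For $I\subseteq E$, let $V(I)$ be the set of variables occurring in $I$, and let $\delta_I(v)$ be the set of equations of $I$ in which $v$ occurs. The optimal value of $E$ is $\mathsf{opt}(E)$.

A system is *$r$-partite* if $V$ is partitioned into $V_1,\dots,V_r$ and every equation $e$ has exactly one variable $e_i$ in each $V_i$. For such a system put

$$\pi(v)=\frac{|\delta_E(v)|}{m},\qquad \pi(U)=\sum_{v\in U}\pi(v),\qquad \mathrm{vol}(I)=\pi(V(I)).$$

Then $\pi$ is a probability distribution on each $V_i$.

## 2 The algorithm

Theorem 1.1 rests on the following statement, which is proved in Section 3. It provides a satisfiable set that is large relative to the number of equations it touches.

**Theorem 2.1** *For every $r\ge 2$ there is a constant $\gamma>0$ with the following property. Given an $r$-partite system $E$ of $m\ge1$ equations with unit weights, one can find deterministically, in polynomial time, a nonempty satisfiable set $I\subseteq E$ with*

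$$|I|\ \ge\ \gamma\cdot\frac{\mathsf{opt}(E)}{m^{c_r}}\cdot\mathrm{vol}(I).$$

For an $r$-partite system with unit weights, we use the following recursive algorithm. It returns $\emptyset$ on the empty system.

**Phase 1**
Set $E_0\leftarrow E$ and $k\leftarrow0$.
*While* $|E\setminus E_k|\le m/8$ *do:*
  Let $I_k$ be the set given by Theorem 2.1 for the system $E_k$.
  Obtain $E_{k+1}$ from $E_k$ by deleting all equations with a variable in $V(I_k)$.
  $k\leftarrow k+1$.
*EndWhile*

**Phase 2**
Run the algorithm recursively on $D=E\setminus E_{k-1}$.
Return the larger of the resulting set and $I=I_0\cup\dots\cup I_{k-1}$.

The sets $I_i$ have pairwise disjoint sets of variables, so $I$ is satisfiable. Every iteration deletes an equation, and $|D|\le m/8$, so the running time is polynomial.

Write $c=c_r$ and $\mathsf{opt}=\mathsf{opt}(E)$. We prove by induction on $m$ that the output has size at least $(\gamma/16)\,\mathsf{opt}/m^{c}$. Suppose first that $\mathsf{opt}(D)\ge\mathsf{opt}/2$. Since $c\ge1/3$, the recursive call returns at least

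$$\frac{\gamma}{16}\cdot\frac{\mathsf{opt}}2\cdot\Big(\frac8m\Big)^{c}\ \ge\ \frac\gamma{16}\cdot\frac{\mathsf{opt}}{m^c}$$

equations. Otherwise $\mathsf{opt}(E_i)\ge\mathsf{opt}/2$ for all $i<k$. The volume of $I_i$ in $E_i$ is at least $(|E_i|-|E_{i+1}|)/m$. Hence

$$|I|\ \ge\ \gamma\cdot\frac{\mathsf{opt}}{2m^c}\cdot\frac{|E\setminus E_k|}{m}\ \ge\ \frac\gamma{16}\cdot\frac{\mathsf{opt}}{m^c}\ .$$

We now reduce the general problem to this case.

*Equations of different sizes.* An equation without variables is always true or always false, and can be set aside. Group the other equations by their number of variables, and solve each group separately. This loses a factor of at most $r$. The group with one variable per equation can be solved exactly. As $c_r$ increases with $r$, we may assume that every equation has exactly $r$ variables.

*Partition.* Take a prime $\ell$ between $\max\{n,r\}$ and $2\max\{n,r\}$, and identify the variables with distinct elements of $\mathbb Z_\ell$. For a polynomial $g$ of degree less than $r$ over $\mathbb Z_\ell$, put $v$ into $V_i$ if $g(v)\in\{0,\dots,\ell-1\}$ is congruent to $i$ modulo $r$. Keep only the equations with one variable in each part. For a random $g$, the parts of any $r$ distinct variables are independent, and each part has probability at least $1/(2r)$. So every equation is kept with probability at least $(2r)^{-r}$. Trying all $\ell^r$ polynomials therefore loses only a constant factor.

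*Weights.* If $w$ is the largest weight, then $\mathsf{opt}\ge w$. Deleting the equations of weight at most $w/(2m)$ thus loses at most half of the optimum. The remaining equations form $O(\log m)$ classes, in each of which the weights differ by a factor of at most 2. We solve each class with unit weights and return the heaviest solution.

This proves Theorem 1.1, assuming Theorem 2.1.

## 3 Proof of Theorem 2.1

The algorithm tries every $s\in\{1,\dots,m\}$ as the value of $\mathsf{opt}(E)$. It generates polynomially many satisfiable sets, and returns a nonempty one that maximizes $|I|/\mathrm{vol}(I)$. In the analysis we take $s=\mathsf{opt}(E)$. Put

$$\lambda=2(4r)^r,\qquad X=\big\lceil m^{1/(pN+1)}\big\rceil,\qquad R=6r\lambda^rX^{(p-1)N+1},\qquad \tau=\frac sR,\qquad B=\frac{2rm}{s}.$$

Since $c_r=((p-1)N+1)/(pN+1)$, we have $R=O(m^{c_r})$. So it suffices to generate a nonempty set $I$ with $|I|\ge\tau\,\mathrm{vol}(I)$.

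We begin with $r$ easy candidates. For each $i$, choose one equation from $\delta_E(v)$ for every $v\in V_i$. Each chosen equation has a variable that occurs in no other chosen equation, so the set is satisfiable. It has size $|V_i|$ and volume at most $r$. We may therefore assume that

$$|V_i|<r\tau\qquad\text{for all } i. \tag{1}$$

The other candidates come from partial assignments. Given an assignment to $U\subseteq V$, let $I$ be the set of equations that have all their variables in $U$ and are satisfied. The *profit* of the assignment is $|I|-\tau\pi(U)$. If the profit is positive, then $I$ is as required.

**Lemma 3.1** *Fix $i$. Suppose that each variable outside $V_i$ independently receives a value or stays unassigned, according to an explicitly listed distribution. In polynomial time one can find a partial assignment whose profit is at least the expected profit of this random assignment combined with any fixed partial assignment to $V_i$.*

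**Proof:** No equation has two variables in $V_i$. So the expected profit is a constant plus a sum of terms, one for each $v\in V_i$, where each term depends only on the choice made for $v$. A value for $v$ can be better than leaving $v$ unassigned only if it solves an equation of $\delta_E(v)$ together with listed values of the other $p$ variables. There are polynomially many such values, so we can optimize every term. We then fix the variables outside $V_i$ one at a time, by the method of conditional expectations. $\square$

**Trees.** A *tree of height $0$* with root $v$ is just the variable $v$, which is also its only leaf. A *tree of height $j+1$* with root $v\in V_i$ consists of an equation $e\in\delta_E(v)$ and, for each $k\ne i$, a tree of height $j$ with root $e_k$. Variables and equations may repeat within a tree. Counting repetitions, a tree of height $j$ has $p^j$ leaves and

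$$t_j=1+p+\dots+p^{j-1}$$

equations, where $t_0=0$. We list its leaves as a sequence $W\in V^{p^j}$, with subtrees ordered by the parts of their roots. For a tree of height $j+1$ with root in $V_i$, we write $W=(W_k)_{k\ne i}$, where $W_k$ is the leaf sequence of the subtree at $e_k$.

Let $T$ be a tree of height $j$ and let $y\in\mathbb Q^{p^j}$. Place the entries of $y$ on the leaf positions, and solve the equations from the bottom up. The value obtained at the root is denoted by $T(y)$. It is an affine function of $y$.

Grow a tree of height $j$ from its root by choosing, at each non-leaf position $u$, an independent uniform equation from $\delta_E(u)$. Let $q(T)$ be the probability of obtaining $T$. Let $f_j(v,W)$ be the sum of $q(T)$ over the trees of height $j$ with root $v$ and leaves $W$, and put

$$Q_{i,j}(W)=\sum_{v\in V_i}\pi(v)f_j(v,W).$$

Then $\sum_Wf_j(v,W)=1$ and $\sum_WQ_{i,j}(W)=1$.

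**Thresholds.** Define

$$\Phi_0=\frac{X^N}{4B},\qquad \Phi_{j+1}=\Phi_j\cdot\big(XB^{p-1-j}\big)^{-p^j}.$$

Informally, $1/\Phi_j$ is the fraction of a part that the trees of height $j$ with given leaves ought to reach.

**Lemma 3.2** *The thresholds have the following properties.*

*(a) $\Phi_0\ge r\lambda\tau$.*

*(b) $\Phi_{j+1}\ge6r\lambda^r(\Phi_jB^{t_j})^p/R$ for all $j\ge0$.*

*(c) There is $h\in\{p,p+1\}$ such that $\Phi_0\ge\Phi_1\ge\dots\ge\Phi_h$ and $\Phi_h\le1/4$.*

**Proof:** Since $m\le X^{pN+1}$, we have $\tau B=2rm/R\le X^N/(3\lambda^r)$. As $\lambda\ge2r$, this gives (a).

Let $\Psi_j=4\Phi_j$. We claim that

$$\Psi_{j+1}=(\Psi_jB^{t_j})^p\big/X^{(p-1)N+1}.$$

For $j=0$ both sides equal $X^{N-1}B^{-p}$. Passing from $j-1$ to $j$ multiplies both sides by $(XB^{p-1-j})^{-p^j}$, because $t_j-t_{j-1}=p^{j-1}$. This proves the claim. Since $4^{p-1}\ge1$, (b) follows.

As $X,B\ge1$, we have $\Phi_0\ge\dots\ge\Phi_p$. Let

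$$d=N-t_p=1+\sum_{j=0}^{p-1}(p-1-j)p^j .$$

Then $1\le d\le1+(p-1)t_p=p^p$. The definition of the thresholds gives

$$\Psi_p=(X/B)^d,\qquad \Psi_{p+1}=(X/B)^{d-p^p}.$$

So (c) holds with $h=p$ if $X\le B$, and with $h=p+1$ otherwise. $\square$

**Trials.** Fix $i\in\{1,\dots,r\}$, $j\in\{0,\dots,p\}$ and $W\in V^{p^{j+1}}$. Consider the linear equations $T(y)=T'(y)$, where $T$ and $T'$ are trees of height $j+1$ with leaves $W$ and a common root in $V_i$. For every consistent set of at most $p^{j+1}$ of these equations, including the empty set, compute one solution. Let $Y$ be the set of these solutions.

For each $y\in Y$, split $y=(y_k)_{k\neq i}$ in the same way as $W$, and consider the following random partial assignment. Independently for each $k\ne i$ and $v\in V_k$, the variable $v$ *picks* at most one tree of height $j$ with root $v$ and leaves $W_k$. It picks such a tree $T$ with probability

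$$\frac{q(T)}{\max\{f_j(v,W_k),\ \Phi_jQ_{k,j}(W_k)\}}\ , \tag{2}$$

and then receives the value $T(y_k)$. These probabilities sum to at most 1. If $v$ picks no tree, it stays unassigned. By (2), the expected $\pi$-measure of the assigned variables in each $V_k$, $k\ne i$, is at most $1/\Phi_j$.

Applying Lemma 3.1 to this distribution is called a *trial*. The algorithm performs the trials for all $i,j,W$ and $y$.

The trees involved have at most $r^r$ equations and at most $r^r$ leaves. So all trees and all trials can be enumerated in time $m^{r^{O(r)}}$. Each value given to a variable is obtained from the input by a bounded number of field operations, and all probabilities are rationals of polynomial length. Hence the bit complexity over $\mathbb Q$ is polynomial as well.

It remains to show that some trial has positive profit.

**The optimal solution.** Let $F$ be an optimal set of equations, satisfied by an assignment $x^*$. As long as some variable $v$ has $0<|\delta_F(v)|<|\delta_E(v)|/B$, delete $\delta_F(v)$ from $F$. At most $rm/B=s/2$ equations are deleted in total. Afterwards $s/2\le|F|\le s$. Writing $\pi^*(v)=|\delta_F(v)|/|F|$, we have

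$$|\delta_E(v)|\le B|\delta_F(v)|\quad\text{and}\quad\pi(v)\le2r\pi^*(v)\qquad\text{for all }v\in V(F). \tag{3}$$

An *$F$-tree* is a tree with root in $V(F)$ all of whose equations lie in $F$. Define $q^*$, $f_j^*$ and $Q^*_{i,j}$ as we defined $q$, $f_j$ and $Q_{i,j}$, but with $F$ and $\pi^*$ in place of $E$ and $\pi$. By (3), every $F$-tree $T$ of height $j$ satisfies

$$q(T)\ge B^{-t_j}q^*(T). \tag{4}$$

**Lemma 3.3** *For all $i,j,W$ there is $y\in Y$ such that any two $F$-trees of height $j+1$ with leaves $W$ and a common root in $V_i$ have the same value at $y$.*

**Proof:** Let $y^*$ list the values of $x^*$ on $W$. An $F$-tree with root $v$ and leaves $W$ has value $x^*(v)$ at $y^*$. So the required equations $T(y)=T'(y)$ form a consistent linear system in $p^{j+1}$ unknowns. This system is equivalent to a subsystem of at most $p^{j+1}$ equations, and $Y$ contains a solution of that subsystem. $\square$

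Let $\mu_{i,j}$ be the distribution that gives the pair $(v,W)$, for $v\in V_i\cap V(F)$, the probability $\pi^*(v)f_j^*(v,W)$. Its marginal on $W$ is $Q^*_{i,j}$. Put $\varepsilon_j=(4r)^j/\lambda$, so that $\varepsilon_0=1/\lambda$ and $\varepsilon_r=1/2$. We say that *height $j$ is spread* if, for every $i$,

$$\Pr_{(v,W)\sim\mu_{i,j}}\big[f_j^*(v,W)>\Phi_jQ^*_{i,j}(W)\big]\le\varepsilon_j .$$

The next lemma is the heart of the proof.

**Lemma 3.4** *Let $0\le j\le p$ and $\Phi_{j+1}\le\Phi_j$. If height $j$ is spread and height $j+1$ is not, then some trial has positive profit.*

**Proof:** Let $i$ be a part for which the condition fails at height $j+1$. For $W$ with $Q^*_{i,j+1}(W)>0$, define

$$S_W=\{v\in V_i\cap V(F):\ f^*_{j+1}(v,W)>\Phi_{j+1}Q^*_{i,j+1}(W)\}.$$

Since $Q^*_{i,j+1}(W)\ge\sum_{v\in S_W}\pi^*(v)f^*_{j+1}(v,W)$, we have $\pi^*(S_W)\le1/\Phi_{j+1}$. By (3),

$$\pi(S_W)\le2r/\Phi_{j+1}. \tag{5}$$

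Call a pair $(u,Z)$ in the support of $\mu_{k,j}$ *regular* if

$$f_j^*(u,Z)\le\Phi_jQ^*_{k,j}(Z),\qquad f_j(u,Z)\le\lambda f_j^*(u,Z),\qquad Q_{k,j}(Z)\le\lambda Q^*_{k,j}(Z).$$

Under $\mu_{k,j}$, the first inequality fails with probability at most $\varepsilon_j$. The ratios $f_j/f_j^*$ and $Q_{k,j}/Q^*_{k,j}$ have expectation at most 1, because $\sum_Zf_j(u,Z)=1$ and $\sum_ZQ_{k,j}(Z)=1$. By Markov's inequality, a pair is irregular with probability at most $\varepsilon_j+2/\lambda\le3\varepsilon_j$.

Suppose that $(u,W_k)$ is regular. Then the denominator in (2) is at most $\lambda\Phi_jQ^*_{k,j}(W_k)$. Together with (4), this gives

$$\Pr[u\text{ picks an }F\text{-tree}]\ \ge\ \frac{1}{\lambda\Phi_jB^{t_j}}\cdot\frac{f_j^*(u,W_k)}{Q^*_{k,j}(W_k)}\ . \tag{6}$$

We next choose $W$. Take a uniform $e\in F$, and grow independent random $F$-trees of height $j$ from the variables $e_k$, $k\ne i$. Let $W=(W_k)_{k\ne i}$ be their leaves. The outcome $(e,W)$ has probability

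$$\frac1{|F|}\prod_{k\ne i}f_j^*(e_k,W_k).$$

The pair $(e_i,W)$ has distribution $\mu_{i,j+1}$, and each pair $(e_k,W_k)$ has distribution $\mu_{k,j}$. Let $G_W$ be the set of $e\in F$ such that $e_i\in S_W$ and all $p$ pairs $(e_k,W_k)$ are regular. The event $e\in G_W$ has probability at least $\varepsilon_{j+1}-3p\varepsilon_j\ge1/\lambda$. That is,

$$\sum_W\ \sum_{e\in G_W}\ \prod_{k\ne i}f_j^*(e_k,W_k)\ \ge\ \frac{|F|}{\lambda}\ .$$

On the other hand, $\sum_W\prod_{k\ne i}Q^*_{k,j}(W_k)=1$, and this product is positive whenever $G_W\neq\emptyset$. Hence some $W$ satisfies

$$\sum_{e\in G_W}\ \prod_{k\ne i}\frac{f_j^*(e_k,W_k)}{Q^*_{k,j}(W_k)}\ \ge\ \frac{|F|}\lambda\ \ge\ \frac{s}{2\lambda}\ . \tag{7}$$

Consider the trial for $i$, $j$, this $W$, and the vector $y$ from Lemma 3.3. Every $v\in S_W$ is the root of at least one $F$-tree of height $j+1$ with leaves $W$, and all such trees have the same value at $y$. Give $v$ this value, and leave the rest of $V_i$ unassigned. We bound the expected profit of this fixed assignment combined with the random assignment (2).

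Let $e\in G_W$, and suppose that every $e_k$, $k\ne i$, picks an $F$-tree. These trees and $e$ form an $F$-tree with root $e_i$ and leaves $W$. Its value at $y$ is the value given to $e_i$, so $e$ is satisfied. The $p$ picks are independent. By (6), (7) and Lemma 3.2(b), the expected number of satisfied equations is at least

$$\frac{s}{2\lambda}\cdot\frac1{(\lambda\Phi_jB^{t_j})^p}\ =\ \frac{s}{2\lambda^r(\Phi_jB^{t_j})^p}\ \ge\ \frac{3r\tau}{\Phi_{j+1}}\ .$$

By (5), the expected $\pi$-measure of the assigned variables is at most

$$\frac p{\Phi_j}+\frac{2r}{\Phi_{j+1}}\ <\ \frac{3r}{\Phi_{j+1}}\ .$$

So the expected profit is positive. By Lemma 3.1, the trial finds an assignment of positive profit. $\square$

We can now finish the proof. At height $0$, the event in the definition of spread is $\pi^*(v)<1/\Phi_0$. By (1) and Lemma 3.2(a), its probability is at most $|V_i|/\Phi_0\le1/\lambda$. So height $0$ is spread.

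Let $h\le r$ be as in Lemma 3.2(c). Under $\mu_{i,h}$, the pairs with $f_h^*(v,W)\le\Phi_hQ^*_{i,h}(W)$ have total probability at most

$$\sum_{v\in V_i}\sum_W\pi^*(v)\,\Phi_h\,Q^*_{i,h}(W)=\Phi_h\le\frac14 .$$

Since $\varepsilon_h\le1/2$, height $h$ is not spread.

Hence, for some $j<h$, height $j$ is spread and height $j+1$ is not. We have $j\le p$ and $\Phi_{j+1}\le\Phi_j$, so Lemma 3.4 applies. This completes the proof of Theorem 2.1.

## 4 Proof of Theorem 1.2

The test runs the approximation algorithm, and accepts if it returns at least $2n$ equations. If half of the equations can be satisfied, then the algorithm returns $\Omega(m^{1-c})$ equations. This exceeds $2n$ for large $n$, since $\beta(1-c)>1$.

Now let the right-hand sides be random, and fix a set of $2n$ equations. Choose a basis, of size at most $n$, among their left-hand sides. If the set is satisfiable, then the right-hand sides of the basis determine those of the other equations, of which there are at least $n$. This happens with probability at most $|S|^{-n}$. By the union bound, the probability that some $2n$ equations are satisfiable is at most $m^{2n}|S|^{-n}\le2^{-n}$. $\square$

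## 5 Conclusions

For every fixed $r\ge2$, we have lowered the approximation exponent of $r$-MAX-SATISFY from $1-1/r$ to $1-1/(r-1+1/N(r))$. We do not know whether the term $1/N(r)$ can be removed for $r\ge3$, or whether the exponent $1/3$ can be improved for $r=2$. It would also be useful to reduce the dependence of the running time on $r$.

Theorem 1.2 is evidence that the new exponent is close to optimal for large $r$, but it is not a hardness result under a standard assumption. The usual conjecture on noisy sparse equations concerns $\mathbb F_2$ and up to about $n^{r/2}$ equations; see [4]. Matching our bound would require hardness over large fields with almost $n^{r-1}$ equations.
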